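# Penalties That Do Not Move the Optimum: a Parity Law for Regularized Elliptic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Wang removed the oscillations of a discretize-then-optimize algorithm with an $H^1$ penalty whose weight does not tend to zero. For the Poisson equation, this penalty leaves the optimal control unchanged. We ask which other penalties and state equations have this property. We consider unconstrained distributed control of $A=-\Delta+b\cdot\nabla+c$ with Dirichlet conditions and smooth coefficients. The penalties are local and quadratic, and consist of a state term and a control term.

If the flow $b$ crosses a smooth part of the boundary, then in any dimension an elliptic $H^s$ penalty with this property exists if and only if the integer $s$ is even. In the plane we find all such penalties: they are the polynomials in $A^*A$, unless the flow crosses only along parallel lines or concentric circles. On a polygon, an elliptic $H^1$ penalty with this property exists if and only if $b\equiv0$.

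It follows that, on the square with $b\not\equiv0$, the $H^1$-regularized Simpson scheme with central differences is at best first-order accurate for some smooth data, however its weight is chosen. An $H^2$ penalty restores second-order accuracy in the infinity norm for $C^4$ solutions.

**Keywords:** elliptic optimal control, discretize-then-optimize, convection–diffusion, Simpson's rule, regularization, inverse optimal control

## 1. Introduction

A PDE-constrained control problem can be solved by discretizing its optimality system, or by passing a discretized objective and state equation to an optimization solver. The second route, called discretize-then-optimize (DO), is convenient, but its discrete optimality system need not be consistent. For convection–diffusion equations, the two routes are compared in [4], and a stabilized scheme for which they agree is given in [2].

Liu and Wang [12] showed numerically that Simpson's rule, combined with finite differences for the Poisson equation, produces checkerboard controls. Their remedy is to add

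$$
\frac\gamma2\|\nabla(z-g)\|^2+\frac{\alpha\gamma}2\|\nabla u\|^2 \tag{1}
$$

to the objective. Here $z$ is the state, $g$ the target, $u$ the control, and $\gamma=1$ or $\gamma=h^{-2}$ for mesh size $h$. A penalty of this size would normally change the solution. For the trapezoidal rule they proved that it does not, because the relevant matrices commute. They proposed convection–diffusion problems as a next application.

This raises the question studied here: *which local penalties can be added at full strength without moving the optimum, and for which state equations is there one of type $H^1$?* We call such penalties neutral.

Three lines of earlier work are related.

- For ordinary differential equations, costs with the same minimizers are a classical topic of inverse optimal control [9, 11]. Jean and Maslovskaya [8] relate non-uniqueness of the cost to a special structure of the problem. Locality in space and boundary conditions for a PDE do not arise there.
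- Neutrality implies an intertwining relation $AM=NA$. For Schrödinger operators $M,N$ in one and two dimensions, Andrianov, Ioffe and Nishnianidze [1] solved this relation without boundary conditions and found many solutions with $b\ne0$. Our obstruction comes from the boundary and applies to operators of every order.
- The principal symbol of a neutral penalty turns out to be a polynomial integral of the billiard in the domain. Planar billiards with such integrals were classified by Bialy and Mironov [3] and Glutsyuk [6], following Bolotin. We use this result only for the Poisson equation. Convection gives a stronger boundary relation, which we solve directly.

In this work we prove a parity law for neutral penalties, classify them in the plane under a geometric condition on the flow, and derive the consequences for DO algorithms. Table 1 gives an overview. We know of no earlier result of this kind for PDE-constrained problems.

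Section 2 defines neutral penalties and constructs a family of them. Section 3 states the parity law and the classification. Section 4 treats the DO algorithms, Section 5 gives examples, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Neutral penalties for elliptic optimal control

Let $\Omega\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $\Gamma$ be the set of points near which $\partial\Omega$ is $C^\infty$, and let $\nu$ be the outer normal. Let

$$A=-\Delta+b\cdot\nabla+c$$

have real coefficients in $C^\infty(\overline\Omega)$, with $c-\frac12\operatorname{div}b\ge0$. We write $A^*$ for its formal adjoint, and $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$. For $\alpha>0$, consider

$$
\min\ J(z,u)=\frac12\|z-g\|^2+\frac\alpha2\|u\|^2
\quad\text{subject to}\quad Az=u+f,\quad z|_{\partial\Omega}=0. \tag{2}
$$

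Its unique solution is characterized by

$$
\text{(KKT)}\qquad Az-u=f,\qquad \alpha A^*u+z=g,\qquad z=u=0\ \text{ on }\partial\Omega. \tag{3}
$$

A *local form* is a finite sum of terms $\int_\Omega a\,\partial^\beta w\,\partial^{\beta'}y$ and $\int_\Gamma a\,\partial^\beta w\,\partial^{\beta'}y$, with real coefficients in $C^\infty(\overline\Omega)$ and $C^\infty(\Gamma)$, respectively. A *penalty* is a pair $(m,n)$ of symmetric local forms. It changes the objective to

$$
J(z,u)+\frac\gamma2\,m(z-g,z-g)+\frac{\alpha\gamma}2\,n(u,u). \tag{4}
$$

Let $M,N$ be the differential operators with $m(w,y)=(Mw,y)$ and $n(w,y)=(Nw,y)$ on $C_c^\infty(\Omega)$. The penalty is *of type $H^s$* if $M$ has order $2s$ and is elliptic on $\overline\Omega$. Thus (1) is of type $H^1$, as are its variants with smooth positive definite weights, lower-order terms or boundary terms.

Define the alternating products

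$$
B_0=B_0'=I,\qquad B_{j+1}=B_j'A,\qquad B_{j+1}'=B_jA^*.
$$

Let $\mathcal W$ consist of all $w\in C^\infty(\overline\Omega)$ that vanish near $\partial\Omega\setminus\Gamma$ and satisfy $B_jw=0$ on $\Gamma$ for every $j\ge0$. Define $\mathcal U$ in the same way with $B_j'$. Then $A\mathcal W\subset\mathcal U$ and $A^*\mathcal U\subset\mathcal W$.

By (3), every $u\in\mathcal U$ is the optimal control, with state $z=0$, for the data

$$
f=-u,\qquad g=\alpha A^*u. \tag{5}
$$

At this optimum, the derivative of (4) in the feasible direction $(y,Ay)$, $y\in\mathcal W$, is $\alpha\gamma\,[n(u,Ay)-m(A^*u,y)]$.

**Definition.** A penalty is *neutral* if

$$
m(A^*u,y)=n(u,Ay)\qquad\text{for all }u\in\mathcal U,\ y\in\mathcal W. \tag{6}
$$

This requirement is deliberately weak. It involves only smooth data satisfying all compatibility conditions. It is necessary for (4) to keep the minimizers of (2), on any control space containing $\mathcal U$.

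The following neutral penalties exist for every $A$, and they preserve the minimizer for a much larger class of data. Let $W_j$ and $U_j$ be the domains of $B_j$ and $B_j'$, regarded as products of the Dirichlet realizations of $A$ and $A^*$ in $L^2(\Omega)$.

**Lemma 2.1.** *For $j\ge0$, the penalty*

$$
m_j(w,y)=(B_jw,B_jy),\qquad n_j(u,v)=(B_j'u,B_j'v) \tag{7}
$$

*is neutral and of type $H^{2j}$, with $M=(A^*A)^j$ and $N=(AA^*)^j$. If $j\ge1$, $g\in W_j$ and $f\in U_{j-1}$, then for every $\gamma\ge0$ the solution of (2) is the unique minimizer of (4) over controls in $U_j$.*

*Proof.* We have $B'_{j+1}=XB'_j$ and $B_{j+1}=X^*B_j$, where $X$ is $A$ or $A^*$. Hence, for $u\in U_{j+1}$ and $y\in W_{j+1}$,

$$m_j(A^*u,y)=(XB_j'u,B_jy)=(B_j'u,X^*B_jy)=n_j(u,Ay).$$

This includes (6). For the stated data, (3) shows that $u\in U_i$ with $i\le j-1$ implies $z\in W_{i+1}$ and then $u\in U_{i+2}$. So the optimal control lies in $U_{j+1}$, and $z-g=-\alpha A^*u$. By the displayed identity it is a stationary point of the strictly convex functional (4). ∎

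## 3. A parity law and the classification of neutral penalties

The family (7) skips the odd Sobolev orders. Our first theorem shows that the gaps cannot be filled once there is inflow or outflow. Put

$$\Sigma=\{x\in\Gamma:\ b(x)\cdot\nu(x)\ne0\}.$$

**Theorem 3.1.** *Let $d\ge1$ and $\Sigma\neq\emptyset$. A neutral penalty of type $H^s$ exists if and only if $s$ is even.*

*Proof.* See Appendix A. ∎

In the plane we can also drop ellipticity and determine the whole penalty. A *rigid field* is a vector field $a+\omega(-x_2,x_1)$ with $a\in\mathbb R^2$ and $\omega\in\mathbb R$. The orbits of a nonzero rigid field are parallel lines or concentric circles.

**Theorem 3.2.** *Let $d=2$, and suppose that no nonzero rigid field is tangent to $\Gamma$ at every point of $\Sigma$. Then a penalty is neutral if and only if it agrees on $\mathcal W$ and $\mathcal U$ with a finite real linear combination of the pairs $(m_j,n_j)$.*

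*Proof.* See Appendix B. ∎

The hypothesis holds, for instance, if $\Sigma$ contains two non-parallel segments or one arc of non-constant curvature.

On polygons, even a flow that never crosses the boundary excludes penalties of type $H^1$.

**Theorem 3.3.** *Let $\Omega\subset\mathbb R^2$ be a polygon. A neutral penalty of type $H^1$ exists if and only if $b\equiv0$.*

For comparison, we also classify neutral penalties for the state equation of [12].

**Theorem 3.4.** *Let $d=2$ and $A=-\Delta$. On $\mathcal W=\mathcal U$, the neutral penalties are exactly the pairs $m=n=(M\,\cdot,\cdot)$, where*

1. *$M$ is a real polynomial in $\partial_1^2$ and $\partial_2^2$, if $\Omega=(0,1)^2$;*
2. *$M$ is a real polynomial in $\Delta$, if $\partial\Omega$ is smooth, connected and not an ellipse (circles count as ellipses).*

*Proof.* Both theorems are proved in Appendix C. ∎

**Table 1.** Neutral penalties for different state equations.

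| State equation | Domain | Type $H^1$ exists | All possible $M$ | Theorem |
|---|---|---|---|---|
| Poisson | square | yes | polynomials in $\partial_1^2,\partial_2^2$ | 3.4 |
| Poisson | planar, smooth connected boundary, not an ellipse | yes | polynomials in $\Delta$ | 3.4 |
| $b\not\equiv0$ | polygon | no | – | 3.3 |
| $\Sigma\ne\emptyset$ | any dimension | no, nor $H^3,H^5,\dots$ | – | 3.1 |
| $\Sigma$ tangent to no nonzero rigid field | planar | no | polynomials in $A^*A$ | 3.2 |

## 4. Regularized Discretize-then-Optimize algorithms with convection

Let $\Omega=(0,1)^2$ carry a uniform grid with $1/h$ even. Grid functions are defined at the interior nodes $(ih,jh)$ and extended by zero. Continuous functions are identified with their values at these nodes. Put $(v,w)_h=h^2\sum v_{ij}w_{ij}$, with norm $\|\cdot\|_h$.

Let $\Delta_h$ be the five-point Laplacian and $A_h$ the central difference discretization of $A$. Simpson's rule has the diagonal weight matrix

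$$
Q_h=\Big(1-\frac{\sigma_1}3\Big)\Big(1-\frac{\sigma_2}3\Big),\qquad \sigma_1=(-1)^i,\quad\sigma_2=(-1)^j.
$$

The regularized DO algorithm minimizes

$$
\frac12\big((Q_h+\gamma M_h)(z_h-g),z_h-g\big)_h+\frac\alpha2\big((Q_h+\gamma N_h)u_h,u_h\big)_h
$$

subject to $A_hz_h=u_h+f$. Its solution satisfies, for every grid function $v$,

$$
\big((Q_h+\gamma M_h)(z_h-g),A_h^{-1}v\big)_h+\alpha\big((Q_h+\gamma N_h)u_h,v\big)_h=0. \tag{8}
$$

We compare the penalty of [12] with the 13-point analogue of $(m_1,n_1)$:

$$
\text{(DO-H1)}\quad M_h=N_h=-\Delta_h,\qquad\qquad
\text{(DO-H2)}\quad M_h=A_h^TA_h,\quad N_h=A_hA_h^T.
$$

Below, $h$ is sufficiently small. The threshold for $h$ and the positive constants $C,\kappa$ may depend on $A$, $\alpha$ and the data, but not on $h$ or $\gamma$.

**Lemma 4.1.** *For every grid function $v$, every $\phi\in C^2(\overline\Omega)$ and every $\sigma\in\{\sigma_1,\sigma_2,\sigma_1\sigma_2\}$,*

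1. *$\|v\|_\infty\le C\|\Delta_hv\|_h$ and $\|\Delta_hv\|_h\le C\min\{\|A_hv\|_h,\|A_h^Tv\|_h\}$;*
2. *$|(\sigma\phi,v)_h|\le Ch^2\|\phi\|_{C^2}\|\Delta_hv\|_h$.*

*Proof.* See Appendix D. ∎

Without neutrality, a large $\gamma$ moves the optimum, while a small $\gamma$ leaves the checkerboard in place. No choice avoids both errors.

**Theorem 4.1.** *Suppose that $b\not\equiv0$ or that $c$ is not constant. Then there are $f,g\in C^\infty(\overline\Omega)$, vanishing on $\partial\Omega$ and with optimal $z,u\in C^\infty(\overline\Omega)$, for which* (DO-H1) *satisfies*

$$\|u_h-u\|_h\ge\kappa\max\{h,\min(\gamma,1)\}\qquad\text{for all }\gamma\ge0.$$

*Proof.* See Appendix E. ∎

In particular, the choices $\gamma=1$ and $\gamma=h^{-2}$ do not converge for these data. The neutral $H^2$ penalty needs no tuning.

**Theorem 4.2.** *Suppose that the solution of (3) satisfies $z,u\in C^4(\overline\Omega)$. Then for every $\gamma>0$,* (DO-H2) *satisfies*

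$$\|z_h-z\|_\infty+\|u_h-u\|_\infty\le C(1+\gamma^{-1})h^2.$$

*Proof.* See Appendix F. ∎

**Remark 4.1.** Theorem 4.2 does not require $A_h$ to commute with $A_h^T$, nor $g$ to vanish on the boundary. Its constant is not claimed to be uniform in the convection-dominated limit.

## 5. Examples

The following examples are exact calculations. We report no numerical experiments.

**Example 1.** Let $b$ and $c$ be constant, so that $A$ commutes with $\Delta$ in the interior. For $u\in\mathcal U$ we have $-\Delta u=b\cdot\nabla u$ on $\Gamma$. Green's formula then gives, for $y\in\mathcal W$,

$$
(\nabla u,\nabla Ay)-(\nabla A^*u,\nabla y)=-\int_\Gamma(b\cdot\nu)\,\partial_\nu u\,\partial_\nu y.
$$

Thus (1) fails only through a boundary flux. By Theorem 3.1, no choice of elliptic weights, lower-order terms or boundary terms in $m$ and $n$ can cancel it.

The next two examples use one observation. Let $L$ be a symmetric second-order operator commuting with $A$, such that $Ly=0$ on $\Gamma$ for all $y\in\mathcal W$. Then its Dirichlet form, used for both $m$ and $n$, is neutral, since

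$$m(A^*u,y)=(A^*u,Ly)=(u,ALy)=(u,LAy)=n(u,Ay).$$

**Example 2.** Take $c=0$. On the unit square with $b=(1,0)$, choose $L=-\partial_2^2$. Then $Ly$ vanishes on the vertical sides, and equals $Ay=0$ on the horizontal ones. On the unit disk with $b=-x$, choose $L=-\partial_\theta^2$. Neither operator is a polynomial in $A^*A$, so both exceptions in Theorem 3.2 occur.

**Example 3.** On the unit disk with $b=(-x_2,x_1)$ and $c=0$, choose $L=-\Delta=A-\partial_\theta$. Then (1) is neutral. So Theorem 3.1 needs $\Sigma\neq\emptyset$, and Theorem 3.3 does not extend to all domains.

## 6. Conclusions

A penalty of the form (4) and of type $H^1$ cannot be neutral when the flow crosses a smooth part of the boundary, or when there is any flow in a polygon. The lowest positive order available is then $H^2$. In the setting of Theorem 3.2, the $H^2$ penalty is $\|A(z-g)\|^2+\alpha\|A^*u\|^2$, up to scaling and multiples of the original objective. Its discrete version makes Simpson's rule second-order accurate on the square.

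We have not classified neutral penalties for general tangential flows or for $d\ge3$. Control constraints, and penalties that couple $z-g$ with $u$, are also outside our results.

## Appendix A. Proof of Theorem 3.1: the parity law

Let $(m,n)$ be neutral and put $T=A^*A$. We form symbols by replacing $\partial$ with $\xi$, so that $-\Delta$ has symbol $-|\xi|^2$.

**Lemma A.1.** *We have $AM=NA$ and $TM=MT$. Either $M=N=0$, or $M$ and $N$ have the same even order $k$ and the same principal symbol $q$. In the latter case, $M-N$ has order at most $k-2$, and*

$$\xi\cdot\nabla_xq=0. \tag{9}$$

*Proof.* Compactly supported functions in (6) give $MA^*=A^*N$. Taking formal adjoints gives $AM=NA$, and so $TM=A^*NA=MT$. Comparing principal symbols in $AM=NA$ shows that the orders and principal symbols of $M$ and $N$ agree.

A nonzero real, formally symmetric operator has even order. This applies to both $M$ and $M-N$. Finally, $AM-MA=(N-M)A$ has order at most $k$, so its symbol of degree $k+1$, which is $-2\xi\cdot\nabla_xq$, vanishes. ∎

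Near a point of $\Gamma$, use boundary normal coordinates $(x',t)$, where $t$ is the distance to $\Gamma$. Let $(\tau,\eta)$ be the dual variables, so that $|\xi|^2=|\tau|^2+\eta^2$. The operator $B_j$ equals $(-1)^j\partial_t^{2j}$ plus terms of order at most $2j$ with fewer $t$-derivatives. This has two consequences, which also hold for $B_j'$ and $\mathcal U$.

**(a) Division.** By induction on the number of $t$-derivatives, every operator of order at most $k$ can be written locally as

$$\sum_j\big(P_jB_j+R_j\partial_tB_j\big). \tag{10}$$

Here $P_j$ and $R_j$ contain only $x'$-derivatives, and have orders at most $k-2j$ and $k-2j-1$.

**(b) Free boundary data.** Let $\varphi_0,\varphi_1,\dots$ be smooth and compactly supported in a boundary chart, with only finitely many nonzero. Then some $y\in\mathcal W$ satisfies $\partial_tB_jy=\varphi_j$ on $\Gamma$ for all $j$. Indeed, the equations $B_jy=0$ and $\partial_tB_jy=\varphi_j$ successively determine all $\partial_t^iy|_{t=0}$. These functions are supported in one compact set, so Borel's lemma provides such a $y$ supported in the chart.

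**Lemma A.2.** *For $w,y\in\mathcal W$ we have $m(w,y)=(Mw,y)$ and $Mw=0$ on $\Gamma$. The same holds for $n$ and $N$ on $\mathcal U$.*

*Proof.* Integration by parts writes $m(w,y)-(Mw,y)$ as a sum of boundary integrals. Localize these integrals by a partition of unity, apply (10) to the operators acting on $y$, and integrate by parts along $\Gamma$. Since $B_jy=0$ on $\Gamma$, this gives

$$
m(w,y)=(Mw,y)+\sum_{j\ge0}\int_\Gamma e_j(w)\varphi_j,\qquad\varphi_j=\partial_tB_jy|_\Gamma.
$$

The functions $e_j(w)$ are smooth, and they vanish for all $j$ beyond a bound independent of $w$.

By (6) and symmetry, $m(Tw,y)=n(Aw,Ay)=m(w,Ty)$. Two applications of Green's formula give

$$(Mw,Ty)=(TMw,y)+\int_\Gamma\big((AMw)\varphi_0+(Mw)\varphi_1\big).$$

Using $TM=MT$ and $B_jT=B_{j+2}$, we obtain

$$
0=\int_\Gamma\big((AMw)\varphi_0+(Mw)\varphi_1\big)+\sum_{j\ge0}\int_\Gamma\big(e_j(w)\varphi_{j+2}-e_j(Tw)\varphi_j\big).
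$$

By (b), the coefficient of each $\varphi_j$ vanishes. Hence $e_j(w)=e_{j+2}(Tw)$ for $j\ge0$, and $Mw=e_1(Tw)$ on $\Gamma$. Since $T\mathcal W\subset\mathcal W$, iteration gives $e_j(w)=e_{j+2l}(T^lw)=0$ for large $l$. This proves both claims for $m$. Exchanging $A$ with $A^*$ proves them for $n$. ∎

**Lemma A.3.** *Let $M\ne0$. At each point of $\Gamma$,*

$$q=\sum_{j=0}^{k/2}p_j(x',\tau)\,(-|\xi|^2)^j, \tag{11}$$

*where $p_j$ is a real homogeneous polynomial of degree $k-2j$ in $\tau$. At each point of $\Sigma$, $p_j=0$ for all odd $j$.*

*Proof.* Write $M$ in the form (10). Lemma A.2 gives $\sum_jR_j\varphi_j=0$ for all data in (b), so every $R_j$ vanishes at $t=0$. The same argument applies to $N$. Thus, as identities between coefficients at $t=0$,

$$M=\sum_jP_jB_j,\qquad N=\sum_jP_j'B_j'.$$

This gives (11). The representation (11) is unique, since $|\xi|^{2j}$ is monic of degree $2j$ in $\eta$. As $M$ and $N$ have the same principal symbol, $P_j-P_j'$ has order at most $k-2j-1$ at $t=0$. Let $r_j(x',\tau)$ be its symbol of that degree.

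For even $j$, the product $B_j$ contains equally many factors $A$ and $A^*$. For odd $j$, it contains one extra $A$. The same holds for $B_j'$ with $A$ and $A^*$ exchanged. So, modulo operators of order at most $2j-2$,

$$
B_j-B_j'\equiv\begin{cases}2\,b\cdot\nabla(-\Delta)^{j-1},&j\text{ odd},\\0,&j\text{ even}.\end{cases}
$$

Now take the symbol of degree $k-1$ in

$$M-N=\sum_jP_j(B_j-B_j')+\sum_j(P_j-P_j')B_j'.$$

By Lemma A.1,

$$
0=2(b\cdot\xi)\sum_{j\text{ odd}}p_j(-|\xi|^2)^{j-1}+\sum_jr_j(-|\xi|^2)^j.
$$

The part that is odd in $\eta$ reads

$$(b\cdot\nu)\,\eta\sum_{j\text{ odd}}p_j(-|\xi|^2)^{j-1}=0.$$

On $\Sigma$, this forces $p_j=0$ for all odd $j$. ∎

*Proof of Theorem 3.1.* Lemma 2.1 covers even $s$. Let $k=2s$ with $s$ odd. Setting $\tau=0$ in (11) at a point $x\in\Sigma$ gives $q(x,\nu)=-p_s=0$. Hence $M$ is not elliptic on $\overline\Omega$. ∎

## Appendix B. Proof of Theorem 3.2: the planar classification

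We use two classical devices: the holomorphic leading coefficient of a polynomial integral (see [10]), and the Schwarz function of an arc [5].

Put $Z=x_1+ix_2$ and $\zeta=\xi_1+i\xi_2$, and write $q=\sum_{j=0}^kq_j\zeta^j\bar\zeta^{k-j}$. Since $q$ is real, $q_{k-j}=\bar q_j$. Equation (9) becomes

$$\partial_{\bar Z}q_0=0,\qquad\partial_{\bar Z}q_{j+1}=-\partial_Zq_j,\qquad\partial_Zq_k=0.$$

Thus $\partial_{\bar Z}^{j+1}q_j=\partial_Z^{k-j+1}q_j=0$, so every $q_j$ is a polynomial in $Z$ and $\bar Z$. In particular,

$$q_0=F(Z),\qquad q_1=G(Z)-\bar ZF'(Z), \tag{12}$$

where $F$ and $G$ are polynomials and $\deg F\le k$.

**Lemma B.1.** *Let $\Sigma$ be as in Theorem 3.2. Let $q$ be a real homogeneous polynomial of even degree $k$ in $\xi$, with smooth coefficients, satisfying (9). Suppose that at each point of $\Sigma$ it is a polynomial in $\tau$ and $|\xi|^4$. Then $q$ is a constant multiple of a power of $|\xi|^4$.*

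*Proof.* The case $k=0$ follows from (9). Let $k\ge2$, and parametrize the arcs of $\Sigma$ by arc length. Then $2\tau=\dot Z\bar\zeta+\dot{\bar Z}\zeta$. On $\Sigma$ we have $q\equiv p\,(2\tau)^k$ modulo $|\xi|^4=\zeta^2\bar\zeta^2$, for a real function $p$. Comparison with (12) gives

$$
F=p\dot Z^k,\qquad kF\,\frac{\dot{\bar Z}}{\dot Z}+F'\bar Z=G\qquad\text{on }\Sigma. \tag{13}
$$

We claim that $F\equiv0$. Suppose not, and take $Z_0\in\Sigma$ with $F(Z_0)\ne0$. Let $S$ be the local holomorphic solution of

$$kFS'+F'S=G,\qquad S(Z_0)=\bar Z_0. \tag{14}$$

By (13) and uniqueness for linear ordinary differential equations, $\bar Z=S(Z)$ on an arc of $\Sigma$ around $Z_0$.

Write $F^\#(Z)=\overline{F(\bar Z)}$. Since $p$ is real, the first equation of (13) gives

$$F(Z)\,S'(Z)^k=F^\#(S(Z)) \tag{15}$$

on this arc, and hence in a neighborhood of it. Equation (14) is linear, so $S$ continues along every path that avoids the zeros of $F$, and (15) persists. Differentiation also shows that any two solutions $S_1,S_2$ of the differential equation in (14) satisfy

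$$(S_1-S_2)^kF=\text{const}. \tag{16}$$

*Case 1: $F$ has no zero of multiplicity $k$.* Let $a$ be a zero of multiplicity $e<k$, if there is one. Since $\deg F\le k$, equation (15) gives

$$|S'|\le C(1+|S|)\,|Z-a|^{-e/k}$$

near $a$. The last factor is integrable along radii. By Gronwall's inequality, every branch of $S$ stays bounded along a radius ending at $a$.

For any two branches, the constant in (16) is therefore zero. So $S$ is single-valued. The same estimate, started from a small circle, bounds $S$ near each zero of $F$. Hence $S$ is entire, which is also true if $F$ has no zeros.

On the arc we have $S^\#(S(Z))=Z$, so this identity holds everywhere. Thus $S$ is entire and injective, hence affine, and the arc is a segment. For two such arcs, (16) is an identity between polynomials and forces $S_1-S_2$ to be constant. All the segments are therefore parallel.

*Case 2: $F=\lambda(Z-a)^k$ with $\lambda\neq0$.* Translate so that $a=0$. Then (15) gives $ZS'=\omega S$ with a constant $|\omega|=1$, and (14) becomes

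$$k\lambda(1+\omega)Z^{k-1}S=G.$$

If $G\equiv0$, then $\omega=-1$ for every arc. So $ZS=|Z|^2$ is constant on each arc, and the arcs lie on concentric circles.

If $G\not\equiv0$, then $\omega\ne-1$ and $S$ is rational. The residue $\omega$ of $S'/S$ is then an integer, so $\omega=1$. Hence $S=G/(2k\lambda Z^{k-1})$ is linear and is the same for all arcs. They lie on one line.

In both cases a nonzero rigid field is tangent to $\Sigma$ away from the finitely many zeros of $F$. By continuity it is tangent on all of $\Sigma$, contrary to the hypothesis. This proves $F\equiv0$.

Now (13) gives $p=0$ on $\Sigma$ and $G\equiv0$. Thus $q_0=q_1=q_{k-1}=q_k=0$. If $k=2$, then $q=0$. If $k\ge4$, then $q=|\xi|^4\tilde q$, where $\tilde q$ satisfies the hypotheses with degree $k-4$. Induction completes the proof. ∎

*Proof of Theorem 3.2.* Combinations of the pairs (7) are neutral by Lemma 2.1. Conversely, let $(m,n)$ be neutral with $M\neq0$. By Lemmas A.1, A.3 and B.1, the principal symbol of $M$ is $\lambda|\xi|^{4j}$ for some $j$ and some real $\lambda$. Subtracting $\lambda(m_j,n_j)$ gives a neutral penalty whose operator has lower order. After finitely many steps $M=N=0$, and by Lemma A.2 the remaining forms vanish on $\mathcal W$ and $\mathcal U$. ∎

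## Appendix C. Proofs of Theorems 3.3 and 3.4: polygons and the Poisson equation

*Proof of Theorem 3.3.* If $b\equiv0$, take $m(w,y)=n(w,y)=(\nabla w,\nabla y)+(cw,y)$. Both sides of (6) then equal $(Au,Ay)$.

Conversely, suppose that a neutral penalty of type $H^1$ exists. By Theorem 3.1, $b$ is tangent to every side.

We first show that $q$ has constant coefficients. By (11) with $k=2$, the function $F/\dot Z^2$ is real on each side. So the zeros of $F$, with multiplicities, are symmetric about the line through that side. If $F$ were non-constant, the mean $a$ of its zeros would lie on all these lines. This would give $2|\Omega|=\int_{\partial\Omega}(x-a)\cdot\nu=0$, which is impossible. Hence $F$ is constant. Then $q_1=G$ is real and holomorphic, so it is constant too.

After a rotation, symmetry and Lemma A.1 give

$$M=-k_1\partial_1^2-k_2\partial_2^2+\mu(x),\qquad N=M+\rho(x),$$

with constants satisfying $k_1k_2>0$. The second-order terms of $AM-MA=\rho A$ give

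$$2\sum_{i,j}k_i(\partial_ib_j)\xi_i\xi_j=-\rho|\xi|^2.$$

Therefore

$$k_1\partial_1b_1=k_2\partial_2b_2,\qquad k_1\partial_1b_2=-k_2\partial_2b_1. \tag{17}$$

By (17) and Stokes' theorem,

$$
\frac{k_1}{k_2}\int_\Omega|\partial_1b|^2=\int_\Omega\det\nabla b=\frac12\int_{\partial\Omega}(b_1\,db_2-b_2\,db_1)=0.
$$

The last integral vanishes because, on each side, $b$ is a scalar function times a fixed vector. So $\partial_1b=0$, and (17) shows that $b$ is constant. A constant vector tangent to all sides is zero. ∎

*Proof of Theorem 3.4.* On the square, the conditions defining $\mathcal W$ say that all normal derivatives of even order vanish on the sides. In both cases, therefore, each listed $M$ maps $\mathcal W$ into itself, is symmetric there, and commutes with $\Delta$. So $m(w,y)=n(w,y)=\frac12[(Mw,y)+(w,My)]$ is neutral.

For the converse, the subtraction argument of Appendix B reduces the claim to identifying $q$. By (9), $q$ is constant along straight lines. By (11), it is invariant under reflection of $\xi$ at $\Gamma$. It is thus a first integral of the billiard in $\Omega$, polynomial in the velocity.

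Glutsyuk [6, Corollary 1.7] states that a bounded planar billiard with connected $C^2$ boundary is an ellipse if it has such an integral that is non-constant on $|\xi|=1$. In case 2, this gives $q=\lambda|\xi|^k$.

In case 1, recall that $q$ is polynomial in $x$. Let $R$ be the reflection in the line through a side, with linear part $R_0$. The polynomial $q(Rx,R_0\xi)-q(x,\xi)$ satisfies (9) and vanishes for $x$ on that line, so it vanishes identically. Composing the reflections in opposite sides shows that $q$ is periodic in $x_1$ and $x_2$. Hence $q$ is independent of $x$, and it is even in both $\xi_1$ and $\xi_2$. ∎

## Appendix D. Proof of Lemma 4.1: discrete estimates

The bound $\|v\|_\infty\le C\|\Delta_hv\|_h$ is [12, Lemma 2.1]. Put $|v|_1^2=(-\Delta_hv,v)_h$. Summation by parts and the discrete Poincaré inequality give

$$
(A_hv,v)_h=|v|_1^2+\big((c-\tfrac12\operatorname{div}b)v,v\big)_h+O(h)|v|_1^2\ge\tfrac12|v|_1^2.
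$$

Thus $|v|_1\le C\|A_hv\|_h$, and so

$$\|\Delta_hv\|_h\le\|A_hv\|_h+C|v|_1\le C\|A_hv\|_h.$$

The same argument applies to $A_h^T$.

For part 2, we may assume that $\sigma$ alternates in the first direction. Let $\delta^2$ be the Dirichlet second difference in that direction. The second differences in the two directions commute and are negative definite, so $\|\delta^2v\|_h\le\|\Delta_hv\|_h$. The pointwise identity $\sigma\phi=-\frac{h^2}4[\delta^2(\sigma\phi)+\sigma\delta^2\phi]$ gives

$$(\sigma\phi,v)_h=-\frac{h^2}4\big[(\sigma\phi,\delta^2v)_h+(\sigma\delta^2\phi,v)_h\big].$$

The first term obeys the required bound. In the second, $|\delta^2\phi|\le C\|\phi\|_{C^2}$ except in the two columns next to the boundary. There the extension by zero adds at most $h^{-2}\|\phi\|_\infty$.

The first differences of $v$ along a row sum to zero, so $|v_{1j}|\le h^2\sum_i|\delta^2v_{ij}|$, and likewise in the last column. The extra contribution to $(\sigma\delta^2\phi,v)_h$ is therefore at most $2\|\phi\|_\infty\|\delta^2v\|_h$. ∎

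## Appendix E. Proof of Theorem 4.1: the first-order barrier for (DO-H1)

The penalty (1) is not neutral. For $b\not\equiv0$, this follows from Theorem 3.3. For $b\equiv0$, Lemma A.1 would give $A\Delta=\Delta A$, which forces $c$ to be constant.

So there are $u\in\mathcal U$ and $y\in\mathcal W$ with

$$\Lambda:=(\nabla u,\nabla Ay)-(\nabla A^*u,\nabla y)\ne0.$$

Take the data (5), whose optimal pair is $(0,u)$, and put $\varepsilon=\|u_h-u\|_h$. Since $A_hz_h=u_h-u$, Lemma 4.1 gives $\|\Delta_hz_h\|_h\le C\varepsilon$. Define

$$
\mathcal R(v)=\alpha\big((Q_h-\gamma\Delta_h)u,v\big)_h-\big((Q_h-\gamma\Delta_h)g,A_h^{-1}v\big)_h.
$$

Subtracting (8) yields

$$|\mathcal R(v)|\le C\varepsilon\big(\|v\|_h+\gamma\|\Delta_hv\|_h\big). \tag{18}$$

The functions $u$, $g$, $y$ and $Ay$ are smooth and vanish on $\partial\Omega$. Hence $\Delta_h$ and $A_h$ are second-order consistent on them at all interior nodes.

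*The case $\gamma\ge h$.* Take $v=Ay$. Then $A_h^{-1}v=y+O(h^2)$ and $\|\Delta_hv\|_h\le C$. Lemma 4.1(2) and the accuracy of the trapezoidal rule give

$$\mathcal R(v)=\alpha(u,Ay)-(g,y)+\alpha\gamma\Lambda+O\big((1+\gamma)h^2\big).$$

The first two terms cancel by (5). Hence (18) gives

$$\varepsilon\ge C^{-1}\frac{\gamma}{1+\gamma}-Ch^2\ge\kappa\min(\gamma,1).$$

*The case $0\le\gamma\le h$.* Take $v=\sigma_1u$ and put $y_h=A_h^{-1}v$. By Lemma 4.1,

$$\|y_h\|_h^2=(\sigma_1u,A_h^{-T}y_h)_h\le Ch^2\|y_h\|_h,$$

so $\|y_h\|_h\le Ch^2$. Similarly, $(\Delta_hu,v)_h=(\sigma_1\Delta u,u)_h+O(h^2)=O(h^2)$. Since

$$\sigma_1Q_h=-\tfrac13+\sigma_1+\tfrac19\sigma_2-\tfrac13\sigma_1\sigma_2,$$

we obtain $\mathcal R(v)=-\frac\alpha3\|u\|^2+O(h^2)$. Here $u\ne0$ because $\Lambda\ne0$.

Finally, $\|\Delta_hv\|_h\le Ch^{-2}$, so the right side of (18) is at most $C\varepsilon/h$. Thus $\varepsilon\ge\kappa h$. ∎

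## Appendix F. Proof of Theorem 4.2: the second-order accuracy of (DO-H2)

As in [12], we compare with the unregularized trapezoidal scheme

$$A_hz^0-u^0=f,\qquad\alpha A_h^Tu^0+z^0=g.$$

On $C^4$ functions vanishing on $\partial\Omega$, the matrices $A_h$ and $A_h^T$ are second-order consistent with $A$ and $A^*$. So $e_z=z^0-z$ and $e_u=u^0-u$ satisfy

$$A_he_z-e_u=r_1,\qquad\alpha A_h^Te_u+e_z=r_2,\qquad\|r_1\|_h+\|r_2\|_h\le Ch^2.$$

Testing these equations with $-\alpha e_u$ and $e_z$ and adding gives

$$\|e_z\|_h^2+\alpha\|e_u\|_h^2=(r_2,e_z)_h-\alpha(r_1,e_u)_h.$$

Both errors are therefore $O(h^2)$ in $\|\cdot\|_h$, and so are $A_he_z$ and $A_h^Te_u$. By Lemma 4.1,

$$\|e_z\|_\infty+\|e_u\|_\infty\le Ch^2. \tag{19}$$

Put $w^0=z^0-g=-\alpha A_h^Tu^0$, $e=u_h-u^0$ and $y_h=z_h-z^0=A_h^{-1}e$. Then

$$
(w^0,y_h)_h+\alpha(u^0,e)_h=0,\qquad(A_hw^0,A_hy_h)_h+\alpha(A_h^Tu^0,A_h^Te)_h=0.
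$$

The second identity is the discrete form of neutrality. Taking $v=e$ in (8) and using both identities, we get

$$
\begin{aligned}
&(Q_hy_h,y_h)_h+\alpha(Q_he,e)_h+\gamma\|e\|_h^2+\alpha\gamma\|A_h^Te\|_h^2\\
&\qquad=-\big((Q_h-I)w^0,y_h\big)_h-\alpha\big((Q_h-I)u^0,e\big)_h.
\end{aligned}
$$

By (19), $w^0$ and $u^0$ differ by $O(h^2)$ from the $C^2$ functions $-\alpha A^*u$ and $u$. The matrix $Q_h-I$ is a linear combination of $\sigma_1$, $\sigma_2$ and $\sigma_1\sigma_2$. Lemma 4.1 therefore bounds the right side by

$$Ch^2\big(\|\Delta_hy_h\|_h+\|\Delta_he\|_h\big)\le Ch^2\|A_h^Te\|_h.$$

All terms on the left are nonnegative, so $\|A_h^Te\|_h\le Ch^2/\gamma$. Lemma 4.1 then gives $\|e\|_\infty+\|y_h\|_\infty\le Ch^2/\gamma$. Together with (19), this proves the theorem. ∎
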